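\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\size}{\mathsf{size}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Zt}{\widetilde Z}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{Certifying the Distillable Entanglement of Subexponential-Size Seeds via a Single Classical Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose Alice and Bob generate a classical correlation by measuring a shared quantum state, called a \emph{seed}, with no inputs and no communication. A large enough classical seed can generate any correlation. We show that one target can nevertheless force every seed of subexponential size to contain almost the optimal amount of distillable entanglement. For every $\delta>0$ there is $c>0$ such that, for all large $n$, an explicit correlation $P$ has the following properties. It is generated exactly by $n$ EPR pairs, and every mixed seed of at most $2^{cn}$ qubits that generates it within total variation distance $\epsilon<1$ can be converted into $(1-\delta)n$ EPR pairs with fidelity at least $1-\epsilon-\delta$. The conversion uses one copy of the seed, local operations and two-way classical communication. The number of pairs and the fidelity are optimal up to $\delta$, and one-way communication does not suffice. We also give a correlation, generated by $m$ EPR pairs, for which bound entangled seeds and depolarized EPR pairs need $2^{\Omega(m)}$ qubits at error $1/20$. Lastly, we show that the distillable entanglement of any state equals the optimal rate at which its copies, with polynomial classical communication, generate a fixed sequence of classical correlations.
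\end{abstract}

\section{Introduction}

Correlation generation is the case of local state transformation in which the target is classical. Alice and Bob hold the two parts of a \emph{seed} state $\rho$, and each performs one measurement. We say that $\rho$ \emph{$\epsilon$-generates} a joint distribution $P$ if the measurements can be chosen so that the distribution of the outcomes is within total variation distance $\epsilon$ of $P$. We write $\size(\rho)$ for the average number of qubits per party. For $\epsilon=0$, the least size of a quantum seed is determined by the PSD-rank of $P$, and the least size of a classical seed by its nonnegative rank \cite{Zha12,JSWZ13}.

Chen, Lin, Lin, Wei and Yao \cite{CLL+24} asked which particular seeds can generate a given $P$. For pure seeds they proved several necessary conditions on the Schmidt coefficients. They carried these over to mixed seeds by observing that if $\rho$ generates $P$, then so does each of its purifications. Conditions obtained in this way say little about the entanglement of $\rho$ itself. Indeed, every purification of $2n$ shared random bits imitates $n$ EPR pairs up to exponentially small error (Example~\ref{ex:purification}).

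This leads to the following question: how strong can a necessary condition for a mixed seed be? There are two evident limits. Since $P$ is a seed for itself, no entanglement can be inferred without a bound on the size of the seed. And if $n$ EPR pairs generate $P$, then no more than $n$ EPR pairs can be inferred. In this paper we construct correlations that come close to the second limit under a size bound that is exponential in $n$. The entanglement is certified in its usable form: it can be distilled from a single copy of the seed by local operations and classical communication (LOCC).

\section*{Contributions}

Let $d=2^m$. Our basic target is
\begin{equation}\label{eq:Q}
Q_m(x,y)=\frac{1}{4^d}\cdot\frac{\langle x,y\rangle^2}{d},\qquad x,y\in\{\pm1\}^d .
\end{equation}
It is generated exactly by $m$ EPR pairs when both parties use the POVM $\{2^{-d}xx^T\}_x$.

\begin{itemize}
\item For every $\delta>0$ there is a constant $C$ such that the following holds for $m,t\ge C$ and $\kappa\ge1$. If a seed of size at most $\kappa t$ $\epsilon$-generates $Q_m^{\otimes t}$, then LOCC converts it into
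\[
(1-\delta)\,t\,(m-3\log\kappa-C)
\]
EPR pairs with fidelity at least $1-\epsilon-\delta$ (Theorem~\ref{thm:main}). Here $tm$ EPR pairs suffice to generate the target. Taking $t$ constant gives the statement in the abstract.

\item If a seed of size at most $k$ $\epsilon$-generates a single sample of $Q_m$, then LOCC converts it into $m-3\log k-O_\epsilon(1)$ EPR pairs with fidelity at least $1-2/\pi-2\epsilon^{2/3}$ (Theorem~\ref{thm:single}).

\item At error $1/20$, every undistillable seed for $Q_m$ has size $\Omega(2^{m/3})$. We prove exponential bounds also for seeds of small Schmidt number and for depolarized EPR pairs. In addition, we express distillable entanglement as an optimal sampling rate (Section~\ref{sec:consequences}).

\item The leading term in the number of pairs, the fidelity $1-\epsilon$ and the constant $1-2/\pi$ are all optimal, and two-way communication is needed for the conversion (Section~\ref{sec:optimal}). We do not determine the best coefficient of $\log\kappa$, which lies between $1$ and $3$.
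\end{itemize}

\section*{Related work}

The closest work is that of Lin, Chen, Lin and Wei \cite{LCLW23}. They showed that if the seed is known to have local dimension $d$, then one measurement per party can certify any pure state. For the maximally entangled state they proved fidelity $1-O(d^4\epsilon^{1/8})$ at entrywise error $\epsilon$. Their conclusion identifies the state, which is more than distillability. In exchange, we allow exponentially many more qubits than the honest seed has, and any constant error. Lin, Wei and Yao \cite{LWY20} studied seeds that combine shared randomness with a small quantum state, and showed that one missing qubit can cost unboundedly many random bits in exact generation. Corollary~\ref{cor:bound} gives an exponential trade-off in that model at constant error.

An exponential separation between quantum and classical sampling at constant error was proved by Ambainis, Schulman, Ta-Shma, Vazirani and Wigderson \cite{AST+03}. Montanaro \cite{Mon19} used the squared inner product in \eqref{eq:Q}, together with the gap-Hamming techniques of \cite{CR12}, to prove an optimal $\Omega(2^m)$ classical bound for a sampling task with inputs. These bounds rest on combinatorial rectangles and concern unentangled parties. Our exponent $1/3$ does not improve on them for classical seeds. Its point is that it covers entangled ones.

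Arunachalam and Girish \cite{AG23} proved communication lower bounds for partial functions when the shared entangled state has few qubits. Kundu and Lalonde \cite{KL26} showed that a pure state used for remote state preparation with little communication must yield many EPR pairs; there the output is quantum. Arnon-Friedman and Bancal \cite{AB19} certified one-shot distillable entanglement through Bell tests, which need several measurement settings. We are not aware of an earlier result that infers distillability from a distribution without inputs under an exponentially loose bound on the number of qubits.

Several of our tools are standard, and we credit them where they are used. The idea of replacing a small PSD factorization by one of low degree is due to Lee, Raghavendra and Steurer \cite{LRS15}. Lemma~\ref{lem:channel} is a version of it that can be carried out by a local channel.

\section*{Preliminaries}

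All systems are finite-dimensional, $\log$ has base $2$, and $S(\cdot)$ is the von Neumann entropy. Our results need only a bound on
\[
\bar S(\rho)=\tfrac12\big(S(\rho_A)+S(\rho_B)\big)\le\size(\rho).
\]
We write $G$ for a standard Gaussian variable. For an observable $R$, $\Pr_\omega[R\ge a]$ is the probability that measuring $R$ on $\omega$ gives at least $a$. Computational basis states of qubits are labelled by subsets $T$, and the \emph{weight} of $\ket{T}$ is $|T|$. A \emph{test function} is a constant plus a smooth, compactly supported real function on $\mathbb R$.

Let $\Phi_D$ be the projector onto $D^{-1/2}\sum_{i=1}^D\ket{i}\ket{i}$. For an integer $\ell\ge1$, define
\[
\F_\ell(\rho)=\sup_{\Lambda\in\mathrm{LOCC}}\tr\big(\Phi_{2^\ell}\Lambda(\rho)\big).
\]
Thus fidelity means squared overlap in this paper. For real $\ell$ we round down, and we set $\F_\ell=1$ for $\ell<1$. This quantity is non-increasing in $\ell$. The Schmidt number of $\rho$ is the least $r$ such that $\rho$ is a mixture of pure states of Schmidt rank at most $r$.

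\begin{fact}[\cite{HH99,TH00}]\label{fact:fidelity}
Let $\ell\ge1$ be an integer. If $\rho$ is undistillable, then $\F_\ell(\rho)\le2^{-\ell}$. If $\rho$ has Schmidt number at most $2^q$, then $\F_\ell(\rho)\le2^{q-\ell}$.
\end{fact}

\begin{fact}[\cite{HH99,DLT02}]\label{fact:twirl}
Let $D\ge2$ be a power of two. Applying $U\otimes\overline U$ for a uniformly random Clifford unitary $U$ on $\mathbb C^D$ is the same channel as measuring $\{\Phi_D,I-\Phi_D\}$ and preparing $\Phi_D$ or $(I-\Phi_D)/(D^2-1)$ accordingly.
\end{fact}

\begin{fact}[\cite{CS96}]\label{fact:code}
For every $\eta>0$ there is $\alpha>0$ such that, for all large $J$, some quantum code encodes at least $(1-\eta)J$ qubits into $J$ qubits and corrects arbitrary errors on any $\lfloor\alpha J\rfloor$ of them.
\end{fact}

\section{The EPR pairs hidden in a seed state}

The argument has three steps. Local channels first turn the seed into a state of low weight, on which the outputs are obtained by measuring Pauli $X$ on every qubit. We then divide the qubits into buckets, and show that the inner product of the outputs bounds from below the number of buckets that hold a maximally entangled state. Finally, Alice and Bob locate these buckets by LOCC.

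\subsection{The target correlations}

We treat a slightly more general family than \eqref{eq:Q}. Put $z(x,y)=\langle x,y\rangle/\sqrt d$. For a nonconstant real polynomial $g$ with $\E g(G)^2=1$ and for $d\ge\deg g$, define
\[
Q_{m,g}(x,y)\ \propto\ g\big(z(x,y)\big)^2,\qquad \gamma(g)=\E\, g'(G)^2 .
\]
The choice $g(z)=z$ gives $Q_m$ and $\gamma=1$. Both marginals of $Q_{m,g}$ are uniform. By the central limit theorem and convergence of moments, every test function $V$ satisfies
\begin{equation}\label{eq:clt}
\lim_{m\to\infty}\E_{Q_{m,g}}V(z)=\E\big[g(G)^2V(G)\big].
\end{equation}

A \emph{block} consists of $d$ qubits of Alice and $d$ qubits of Bob. On a block, let $N$ be the total weight of the $2d$ qubits, and let
\[
Z=\frac1{\sqrt d}\sum_{i=1}^dX_i\otimes X_i .
\]
If both parties measure $X$ on all their qubits and obtain $x$ and $y$, then $Z$ takes the value $z(x,y)$. On $t$ blocks, a subscript $j$ refers to the $j$-th block, and a bar denotes the average over blocks. In particular $\bar V=t^{-1}\sum_jV(Z_j)$. We use the same symbol for the corresponding function of the outputs.

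\subsection{The low-weight form of a seed}

The first lemma concerns one party. Its proof is the usual comparison between entropy production and the Dirichlet form \cite{DS96}, applied to a matrix-valued function.

\begin{lemma}\label{lem:channel}
Let $\rho_A$ be an invertible state, and let $\{A_x\}_{x\in\{\pm1\}^L}$ be a POVM with $\tr(\rho_AA_x)\le K2^{-L}$ for all $x$. Let $\{A^s_x\}$ be the POVM that performs $\{A_x\}$ and then flips each bit independently with probability $(1-e^{-s})/2$. For every $s_0>0$ there are $s\in(0,s_0)$ and a channel $\mathcal E$ with $L$ output qubits such that
\begin{enumerate}
\item applying $\mathcal E$ and measuring $X$ on every qubit realizes $\{A^s_x\}$;
\item the expected weight of $\mathcal E(\rho_A)$ is at most $(S(\rho_A)+\log K)/(4s_0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\sigma_s(x)=2^L\rho_A^{1/2}A_x^s\rho_A^{1/2}$, which is positive definite for $s>0$. Averaging over uniform $x$ gives $\E_x\sigma_s(x)=\rho_A$. Define
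\[
f(s)=\E_x\tr\big(\sigma_s(x)\ln\sigma_s(x)\big).
\]
Since $\|\sigma_0(x)\|\le\tr\sigma_0(x)\le K$, we have $f(0)\le\ln K$. By convexity, $f(s_0)\ge\tr(\rho_A\ln\rho_A)$. The mean value theorem therefore gives $s\in(0,s_0)$ with
\[
-f'(s)\le(S(\rho_A)+\log K)/s_0 .
\]

Write $x^i$ for $x$ with its $i$-th bit flipped. Then $\partial_s\sigma_s(x)=\frac12\sum_i(\sigma_s(x^i)-\sigma_s(x))$, so
\[
-f'(s)=\frac14\sum_i\E_x\tr\Big[\big(\sigma_s(x)-\sigma_s(x^i)\big)\big(\ln\sigma_s(x)-\ln\sigma_s(x^i)\big)\Big].
\]
Positive numbers satisfy $(p-q)(\ln p-\ln q)\ge4(\sqrt p-\sqrt q)^2$. Expanding in the two eigenbases gives $\tr[(\sigma-\sigma')(\ln\sigma-\ln\sigma')]\ge4\|\sqrt\sigma-\sqrt{\sigma'}\|_2^2$ for positive definite $\sigma,\sigma'$. Put $F(x)=\sigma_s(x)^{1/2}$ and $\widehat F(T)=\E_x[F(x)\prod_{i\in T}x_i]$. By Parseval's identity,
\[
-f'(s)\ge\sum_i\E_x\|F(x)-F(x^i)\|_2^2=4\sum_T|T|\,\|\widehat F(T)\|_2^2 .
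\]

Let $\ket{x}_X$ be the joint eigenvector of $X_1,\dots,X_L$ with eigenvalues $x$. The operator
\[
2^{-L/2}\sum_x\ket{x}_X\otimes F(x)\rho_A^{-1/2}=\sum_T\ket{T}\otimes\widehat F(T)\rho_A^{-1/2}
\]
is an isometry. Let $\mathcal E$ apply it and discard the second factor. The left-hand side shows that the outcome $x$ has POVM element $A_x^s$. The right-hand side shows that $\mathcal E(\rho_A)$ gives $\ket T$ probability $\|\widehat F(T)\|_2^2$.
\end{proof}

We now apply this on both sides. Some care is needed, because for large $\epsilon$ the generated marginals may be far from uniform.

\begin{lemma}\label{lem:form}
For every test function $V$ and $\eta\in(0,1)$ there is $C_1\ge1$ with the following property. Let $P$ be a correlation on $(\{\pm1\}^d)^t\times(\{\pm1\}^d)^t$ with uniform marginals, let $\kappa\ge1$, and suppose that $\rho$ $\epsilon$-generates $P$ and $\bar S(\rho)\le\kappa t$. Then local channels turn $\rho$ into a state $\omega$ of $t$ blocks such that $\tr(\omega\bar N)\le C_1\kappa$ and, for every real $a$,
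\begin{equation}\label{eq:form}
\Pr\nolimits_\omega[\bar V\ge a-\eta]\ge\Pr\nolimits_P[\bar V\ge a]-\epsilon-\eta .
\end{equation}
\end{lemma}

\begin{proof}
Restrict each party to the support of its reduced state, and put $L=td$. Call an output of a party \emph{heavy} if that party produces it with probability more than $(4/\eta)2^{-L}$. At most a fraction $\eta/4$ of the strings are heavy for each party. Hence, under $P$, some output is heavy with probability at most $\eta/2$. Let each party replace a heavy output by a fresh uniform string. Every event $E$ then has probability at least $P(E)-\epsilon-\eta/2$, as one sees by discarding from $E$ the pairs with a heavy output.

Both new POVMs satisfy the hypothesis of Lemma~\ref{lem:channel} with $K=1+4/\eta$. Apply that lemma on both sides, obtaining noise parameters $s,s'<s_0$, and let $\omega$ be the resulting state. Its expected total weight is at most $(\kappa t+\log K)/(2s_0)$.

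Condition on the outputs before the bit flips, and put $\lambda=e^{-s-s'}$. After the flips, the value $z_j$ is replaced by a variable with mean $\lambda z_j$ and variance $1-\lambda^2\le4s_0$. So the expected absolute change of $\bar V$ is at most
\[
2s_0\sup_z|zV'(z)|+2\sqrt{s_0}\,\sup_z|V'(z)| .
\]
Choose $s_0$, depending only on $V$ and $\eta$, to make this at most $\eta^2/2$. By Markov's inequality, $\bar V$ changes by more than $\eta$ with probability at most $\eta/2$. This proves \eqref{eq:form}.
\end{proof}

\subsection{An operator inequality for the number of pairs}

Consider one block. Divide the $d$ positions into $b$ \emph{buckets} of size $D=d/b$, where $b\le d$ is a power of two. For a bucket $\beta$, let $\ket{0_\beta}$ be the all-zero state of its $2D$ qubits, and let
\[
\ket{\phi_\beta}=\frac1{\sqrt D}\sum_{i\in\beta}\ket{\{i\}}_A\ket{\{i\}}_B .
\]
This is a copy of the maximally entangled state $\Phi_D$. Define
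\[
M=\sum_\beta\ket{\phi_\beta}\bra{\phi_\beta},\qquad
\Zt=\frac1{\sqrt b}\sum_\beta\big(\ket{\phi_\beta}\bra{0_\beta}+\ket{0_\beta}\bra{\phi_\beta}\big),
\]
where each term acts as the identity on the other buckets. The observable $M$ counts the maximally entangled buckets, and it commutes with $N$. Let $\Pi_W$ project onto $N\le W$.

The space of a bucket is the direct sum of its \emph{clean} part, spanned by $\ket{0_\beta}$ and $\ket{\phi_\beta}$, and the orthogonal complement. Choosing one summand for each bucket decomposes the block into orthogonal \emph{sectors}, each invariant under $N$, $M$ and $\Zt$. In a sector with $b'$ clean buckets, we regard these buckets as $b'$ qubits with $\ket0=\ket{0_\beta}$ and $\ket1=\ket{\phi_\beta}$. Then $M$ is their weight and $\Zt=b^{-1/2}\sum_\beta X_\beta$. Every other bucket has weight at least one, so $N\ge b-b'$ on the sector.

We first show that $\Zt$ can replace $Z$ on states of low weight.

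\begin{lemma}\label{lem:compare}
For every test function $V$ there is a constant $C_V$ such that, for all $d$, $b$ and $W\ge1$,
\[
\big\|\big(V(Z)-V(\Zt)\big)\Pi_W\big\|\le C_VW/\sqrt b .
\]
\end{lemma}

\begin{proof}
On $r$ qubits with weight operator $N'$, let $a=r^{-1/2}\sum_i\ket0\bra1_i$. The Cauchy--Schwarz inequality gives $a^\dagger a\le N'$, and $aa^\dagger=a^\dagger a+1-2N'/r\le N'+1$. Hence
\begin{equation}\label{eq:quadrature}
\Big(r^{-1/2}\sum_iX_i\Big)^2=(a+a^\dagger)^2\le2(a^\dagger a+aa^\dagger)\le4N'+2 .
\end{equation}
Conjugating by diagonal unitaries, the same holds with any signs in front of the $X_i$, and with Pauli $Y$ in place of $X$.

Let $Z_\beta=D^{-1/2}\sum_{i\in\beta}X_i\otimes X_i$, and let $N_\beta$ be the weight of bucket $\beta$. Diagonalizing Bob's operators and using \eqref{eq:quadrature} for Alice's qubits gives $Z_\beta^2\le4N_\beta+2$. Since $Z_\beta\ket{0_\beta}=\ket{\phi_\beta}$,
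\[
Z-\Zt=\frac1{\sqrt b}\sum_\beta R_\beta,\qquad
R_\beta=\big(I-\ket{0_\beta}\bra{0_\beta}\big)Z_\beta\big(I-\ket{0_\beta}\bra{0_\beta}\big),
\]
and $R_\beta^2\le6N_\beta$. Each $R_\beta$ preserves the set $O$ of buckets of nonzero weight, and vanishes unless $\beta\in O$. For a vector $\zeta$ with a fixed set $O$, we have $N\ge|O|$ and so
\[
\Big\|\sum_\beta R_\beta\zeta\Big\|^2\le|O|\sum_{\beta\in O}\|R_\beta\zeta\|^2\le6|O|\langle\zeta,N\zeta\rangle\le6\|N\zeta\|^2 .
\]
Different sets $O$ give orthogonal invariant subspaces. Thus every vector $\zeta$ satisfies
\begin{equation}\label{eq:relative}
\|(Z-\Zt)\zeta\|\le\sqrt{6/b}\,\|N\zeta\| .
\end{equation}

Next, put $\theta=\tau/\sqrt b$ for real $\tau$. On a sector with $b'$ clean buckets, $N-2M$ is the weight of the other buckets, and
\[
e^{-i\tau\Zt}Ne^{i\tau\Zt}=(N-2M)+2\cos(2\theta)M+2b'\sin^2\theta+\sin(2\theta)\sum_{\beta\text{ clean}}Y_\beta .
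\]
The first two terms together are at most $N$ in absolute value. For a unit vector $\xi$ in the range of $\Pi_W$, applying \eqref{eq:quadrature} in each sector gives
\[
\|Ne^{i\tau\Zt}\xi\|\le W+2\tau^2+2|\tau|\sqrt{4W+2}\le5W(1+\tau^2).
\]
Now use \eqref{eq:relative} in the identity $e^{i\tau Z}-e^{i\tau\Zt}=i\int_0^\tau e^{i(\tau-u)Z}(Z-\Zt)e^{iu\Zt}\,du$. This yields
\[
\|(e^{i\tau Z}-e^{i\tau\Zt})\Pi_W\|\le13\,|\tau|(1+\tau^2)\,W/\sqrt b .
\]
Up to an additive constant, $V(z)=\int e^{i\tau z}\widehat V(\tau)\,d\tau$ with $\widehat V$ rapidly decreasing. Integrating the last bound proves the lemma.
\end{proof}

The next inequality is the main step. It bounds a function of the classical outputs by the number of maximally entangled buckets, with a small penalty for weight. The proof uses the ground state transform, as in the variational formula of Donsker and Varadhan \cite{DV75}.

\begin{lemma}\label{lem:witness}
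For every $g$ and $\eta\in(0,1)$ there are a test function $V$ and a constant $C_2\ge1$ such that $\E[g(G)^2V(G)]\ge\gamma(g)-\eta$ and, whenever $C_2\le b\le d$,
\begin{equation}\label{eq:witness}
V(Z)\le M+\eta+\frac{C_2}{\sqrt b}\,N .
\end{equation}
\end{lemma}

\begin{proof}
Let $u=\chi g'/g$, where $\chi:\mathbb R\to[0,1]$ is smooth and has compact support avoiding the zeros of $g$. Since $g'-gu=(1-\chi)g'$, we can choose $\chi$ with $\E(g'-gu)^2\le\eta$, where functions are evaluated at $G$. Define
\[
V(z)=zu(z)-u'(z)-u(z)^2 .
\]
Gaussian integration by parts gives
\[
\E[g^2V]=\E[2gg'u-g^2u^2]=\gamma(g)-\E(g'-gu)^2\ge\gamma(g)-\eta .
\]

Fix a sector with $b'$ clean buckets, and write the states of these qubits in the $X$ basis, as functions $f$ on $\{\pm1\}^{b'}$. Then $\Zt$ is multiplication by $z=b^{-1/2}\sum_\beta w_\beta$, and $(Mf)(w)=\frac12\sum_\beta(f(w)-f(w^\beta))$. For any positive function $f_0$,
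\[
2\,\mathrm{Re}\big(\overline{f(w)}f(w')\big)\le|f(w)|^2\frac{f_0(w')}{f_0(w)}+|f(w')|^2\frac{f_0(w)}{f_0(w')} .
\]
Summing over the edges of the cube shows that $M$ is at least the operator of multiplication by $(Mf_0)/f_0$. Take $f_0=\exp\big(\int_0^zu\big)$. Taylor's theorem gives, uniformly in $w$,
\[
\frac{f_0(w^\beta)}{f_0(w)}=1-\frac{2w_\beta}{\sqrt b}u(z)+\frac2b\big(u'(z)+u(z)^2\big)+O(b^{-3/2}).
\]
Consequently $(Mf_0)/f_0=zu-(b'/b)(u'+u^2)+O(b^{-1/2})$. Since $b-b'\le N$, on the whole block we have
\[
V(\Zt)\le M+C'\big(N/b+b^{-1/2}\big),
\]
where $C'$ depends only on $u$.

Let $W=c\sqrt b$ with $c>0$ small enough that $C_Vc\le\eta/4$, and write $\Pi=\Pi_W$. For all sufficiently large $b$, Lemma~\ref{lem:compare} now gives
\[
\Pi V(Z)\Pi\le\Pi(M+\eta/2)\Pi\le M+\eta/2 .
\]
With $v=\sup|V|$, bounding the off-diagonal blocks by the Cauchy--Schwarz inequality gives
\[
V(Z)\le\Pi V(Z)\Pi+\frac\eta2\,\Pi+\Big(v+\frac{2v^2}{\eta}\Big)(I-\Pi).
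\]
Finally $I-\Pi\le N/(c\sqrt b)$, which proves \eqref{eq:witness}.
\end{proof}

An operator inequality compares expectations. The following lemma shows that on many blocks it also compares tail probabilities, even if the blocks are entangled with each other.

\begin{lemma}\label{lem:tensor}
Let $V\le R$ be Hermitian operators with $\|V\|\le v$, where $v\ge1$, and let $\eta\in(0,1)$. For every state $\omega$ on $t$ copies of their space and every real $a$,
\[
\Pr\nolimits_\omega[\bar R\ge a-\eta]\ge\Pr\nolimits_\omega[\bar V\ge a]-e^{-t\eta^2/(8v^2)} .
\]
\end{lemma}

\begin{proof}
For $\lambda=\eta/(2v^2)$ we have
\[
e^{\lambda V}\le1+\lambda V+\lambda^2v^2\le1+\lambda R+\lambda^2v^2\le e^{\lambda R+\lambda^2v^2}.
\]
Tensor powers preserve inequalities between positive operators, so $e^{\lambda t\bar V}\le e^{\lambda t\bar R+t\lambda^2v^2}$. Let $\Pi$ project onto $\bar V\ge a$ and $\Pi'$ onto $\bar R<a-\eta$. Since $\Pi\le e^{\lambda t(\bar V-a)}$,
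\[
\|\Pi\Pi'\|^2=\|\Pi'\Pi\Pi'\|\le e^{-t\lambda\eta+t\lambda^2v^2}=e^{-t\eta^2/(4v^2)} .
\]
The lemma follows from $\|\Pi+\Pi'\|\le1+\|\Pi\Pi'\|$, which holds for any two projectors.
\end{proof}

\subsection{A protocol that extracts the pairs}

Measuring $M$ is a joint operation. Alice and Bob can imitate it by giving up a few qubits of each bucket, in the manner of purity testing \cite{BCG+02}.

\begin{lemma}\label{lem:extract}
Let $\omega$ be a state of $t$ blocks with expected total weight at most $w$. Let $J\ge1$, $e\ge0$ and $0\le p<\log D$ be integers, and put $r=\log D-p$. There is an LOCC protocol whose output consists of $J$ pairs of $r$-qubit registers and is a mixture with the following property. With probability at least
\[
\Pr\nolimits_\omega\Big[\sum_jM_j\ge J\Big]-\frac{w2^{-p}}{e+1},
\]
all but at most $e$ of the $J$ register pairs are exactly in the state $\Phi_{2^r}$.
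\end{lemma}

\begin{proof}
For each bucket of each block, each party measures whether its own half has weight exactly one, and announces the answer. Call the bucket a \emph{candidate} if both answers are yes. The expected number of candidates is at most $w$. A candidate has state space $\mathbb C^D\otimes\mathbb C^D$, in which $\ket{\phi_\beta}$ is the state $\Phi_D$.

The parties apply the channel of Fact~\ref{fact:twirl} to each candidate independently. The state becomes a mixture of products, in which each candidate is either \emph{genuine}, in state $\Phi_D$, or \emph{false}, in state $(I-\Phi_D)/(D^2-1)$. Since $\ket{\phi_\beta}$ lies in the candidate subspace, the number of genuine candidates is distributed as $\sum_jM_j$ in $\omega$.

In each candidate the parties measure their first $p$ qubits in the computational basis and compare the results. A genuine candidate always passes, and leaves $\Phi_{2^r}$. A false one passes with probability $(D^22^{-p}-1)/(D^2-1)\le2^{-p}$. By Markov's inequality, more than $e$ false candidates pass with probability at most $w2^{-p}/(e+1)$. The parties output the first $J$ candidates that pass, or a fixed product state if there are fewer.
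\end{proof}

\section{Necessary conditions for the case of mixed seeds}

\subsection{When the target has many samples}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $g$ be a nonconstant real polynomial with $\E g(G)^2=1$, and let $\delta\in(0,1)$. There is $C=C(g,\delta)$ such that the following holds for all $m,t\ge C$, $\kappa\ge1$ and $\epsilon\in[0,1)$. If $\bar S(\rho)\le\kappa t$ and $\rho$ $\epsilon$-generates $Q_{m,g}^{\otimes t}$, then
\[
\F_\ell(\rho)\ge1-\epsilon-\delta\qquad\text{for}\qquad\ell=(1-\delta)\,\gamma(g)\,t\,(m-3\log\kappa-C).
\]
\end{theorem}

\begin{proof}
Write $\gamma=\gamma(g)$ and $\eta=\delta\min\{1,\gamma\}/10$. Take $V$ and $C_2$ from Lemma~\ref{lem:witness}, $C_1$ from Lemma~\ref{lem:form}, and $\alpha$ from Fact~\ref{fact:code}. All implicit constants below depend only on $g$ and $\delta$. We take $C$ sufficiently large, and assume $m>3\log\kappa+C$, since otherwise there is nothing to prove.

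By \eqref{eq:clt} and Chebyshev's inequality, the target gives the event $\bar V\ge\gamma-2\eta$ probability at least $1-\eta$. Lemma~\ref{lem:form} yields a state $\omega$ with
\[
\tr(\omega\bar N)\le C_1\kappa,\qquad\Pr\nolimits_\omega[\bar V\ge\gamma-3\eta]\ge1-\epsilon-2\eta .
\]
Let $b$ be the least power of two with $\sqrt b\ge C_1C_2\kappa/\eta^2$. Then $\log b=2\log\kappa+O(1)$ and $C_2\le b\le d$. Applying Lemma~\ref{lem:tensor} to \eqref{eq:witness} gives
\[
\Pr\nolimits_\omega\big[\bar M+C_2\bar N/\sqrt b\ge\gamma-5\eta\big]\ge1-\epsilon-3\eta .
\]
The observables $\bar M$ and $\bar N$ commute, and $C_2\bar N/\sqrt b$ has expectation at most $\eta^2$. By Markov's inequality, the integer $J=\lceil(\gamma-6\eta)t\rceil$ satisfies
\[
\Pr\nolimits_\omega\Big[\sum_jM_j\ge J\Big]\ge1-\epsilon-4\eta .
\]

Apply Lemma~\ref{lem:extract} with $e=\lfloor\alpha J\rfloor$ and the least $p\ge0$ such that $C_1\kappa t2^{-p}\le\eta\alpha J$. Then $p\le\log\kappa+O(1)$, so $r=m-\log b-p\ge m-3\log\kappa-C>0$. With probability at least $1-\epsilon-5\eta$, all but at most $e$ of the $J$ register pairs consist of $r$ perfect EPR pairs.

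The remaining errors are removed by coding and teleportation, as in \cite{BDSW96}. Alice prepares $r\lceil(1-\eta)J\rceil$ EPR pairs locally, and encodes their second halves into $r$ codewords of the code of Fact~\ref{fact:code}. She teleports the $i$-th qubits of all codewords through the $i$-th register pair. In the event above, each codeword is corrupted in at most $e$ positions, so Bob decodes perfectly. Since $(1-\eta)(\gamma-6\eta)\ge(1-\delta)\gamma$ and $5\eta\le\delta$, the theorem follows.
\end{proof}

\begin{corollary}\label{cor:n}
For every $\delta\in(0,1)$ there is $c>0$ such that, for all large $n$, some correlation $P$ generated exactly by $n$ EPR pairs has the following property. Every seed $\rho$ with $\size(\rho)\le2^{cn}$ that $\epsilon$-generates $P$ satisfies $\F_{(1-\delta)n}(\rho)\ge1-\epsilon-\delta$.
\end{corollary}

\begin{proof}
Let $C$ be the constant of Theorem~\ref{thm:main} for $g(z)=z$ and $\delta/3$. Take $t=\lceil C\rceil$, $m=\lfloor n/t\rfloor$, $P=Q_m^{\otimes t}$, $c=\delta/(9t)$ and $\kappa=2^{cn}$. The theorem gives $(1-\delta/3)^2n-O(1)$ pairs, which is at least $(1-\delta)n$ for large $n$.
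\end{proof}

\begin{example}\label{ex:purification}
This condition cannot be obtained by testing purifications. Let $\rho$ consist of $2n$ uniformly random shared bits. Each purification has the form $2^{-n}\sum_i\ket i_A\ket i_B\ket{\chi_i}_{A_1B_1}$, so its squared Schmidt coefficients across $AA_1|BB_1$ are at most $2^{-2n}$. Sort them, pad with zeros, cut the list into runs of length $2^n$, and lower each entry to the minimum of its run. By telescoping, this removes total mass at most $2^{-n}$. After normalization, the result is $\Phi_{2^n}$ tensored with another pure state, up to local isometries. Hence every purification of $\rho$ generates the correlation $P$ of Corollary~\ref{cor:n} within distance $2^{-n/2}$. On the other hand, that corollary and Fact~\ref{fact:fidelity} show that $\rho$ itself has error at least $1-\delta-o(1)$.
\end{example}

\subsection{When the target has a single sample}

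For one sample the loss in the number of pairs is only logarithmic in the size of the seed, but the fidelity is a constant below one. We first isolate the part of the argument that needs no communication.

\begin{lemma}\label{lem:single}
For every $\epsilon\in(0,1)$ there is $C_3$ such that the following holds for $k\ge1$ and $d\ge C_3k^2$. If $\bar S(\rho)\le k$ and $\rho$ $\epsilon$-generates $Q_m$, then there are a number of buckets $b\le C_3k^2$ and a state $\omega$ of one block, obtained from $\rho$ by local channels, with
\[
\tr(\omega N)\le C_3k,\qquad\Pr\nolimits_\omega[M\ge1]\ge1-\frac2\pi-1.6\,\epsilon^{2/3}.
\]
\end{lemma}

\begin{proof}
Put $a=\epsilon^{1/3}$ and $c_0=\E|G|=\sqrt{2/\pi}$. Let $\eta>0$ be small. The constants in $O(\eta)$ below depend only on $\epsilon$. We have $\E\max\{|G|,a\}\le c_0+0.4a^2$. Truncating and smoothing $\max\{|z|,a\}$, we obtain a test function $h\ge a$ with
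\[
\E h(G)\le c_0+0.4a^2+\eta,\qquad\E\big[G^2/h(G)\big]\le c_0+\eta .
\]
Apply Lemma~\ref{lem:form} with $t=1$ and $V=-1/h$, and integrate \eqref{eq:form} over thresholds in $[-1/a,0]$. Together with \eqref{eq:clt}, this gives for large $d$ a state $\omega$ with
\[
\tr(\omega N)\le C_1k,\qquad\tr\big(\omega\,h(Z)^{-1}\big)\le c_0+\epsilon/a+O(\eta).
\]
Let $W=C_1k/\eta^2$ and $\omega'=\Pi_W\omega\Pi_W$. Then $\Pr_\omega[N>W]\le\eta^2$, and hence $\|\omega-\omega'\|_1\le2\eta$. Let $b$ be the least power of two with $\sqrt b\ge C'W$, for a large constant $C'$ depending on $h$ and $\eta$. By Lemma~\ref{lem:compare},
\[
\tr\big(\omega'h(\Zt)^{-1}\big)\le c_0+a^2+O(\eta).
\]

Let $\Pi$ project onto the subspace where $M=0$ and $N\le W$. Within a sector, a vector in this subspace has all its $b'\ge b-W$ clean buckets in the state $\ket{0_\beta}$. On such a vector, $\Zt$ is distributed as $b^{-1/2}$ times a sum of $b'$ independent uniform signs. For large $C'$, the central limit theorem therefore gives
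\[
\|\Pi h(\Zt)\Pi\|\le\theta:=c_0+0.4a^2+2\eta .
\]
Equivalently $h(\Zt)^{1/2}\Pi h(\Zt)^{1/2}\le\theta$, that is, $\Pi\le\theta h(\Zt)^{-1}$. It follows that
\[
\Pr\nolimits_\omega[M=0]\le\tr(\omega'\Pi)+\eta^2\le(c_0+0.4a^2)(c_0+a^2)+O(\eta)\le\frac2\pi+1.52a^2+O(\eta).
\]
Choosing $\eta$ small in terms of $\epsilon$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:single}
For every $\epsilon\in(0,1)$ there is $C$ such that the following holds for all $m$ and $k\ge1$. If $\bar S(\rho)\le k$ and $\rho$ $\epsilon$-generates $Q_m$, then
\[
\F_{m-3\log k-C}(\rho)\ge1-\frac2\pi-2\epsilon^{2/3}.
\]
\end{theorem}

\begin{proof}
We may assume $m>3\log k+C$, so that Lemma~\ref{lem:single} applies. Use Lemma~\ref{lem:extract} with $J=1$, $e=0$ and the least $p\ge0$ such that $C_3k2^{-p}\le0.4\,\epsilon^{2/3}$. It produces $m-\log b-p\ge m-3\log k-C$ pairs with the stated fidelity.
\end{proof}

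\subsection{Several consequences}\label{sec:consequences}

\begin{corollary}\label{cor:bound}
Suppose $\rho$ generates $Q_m$ within distance $1/20$. If $\rho$ is undistillable, in particular if it has positive partial transpose, then $\size(\rho)=\Omega(2^{m/3})$. If $\rho$ has Schmidt number at most $2^q$, then $\size(\rho)=\Omega(2^{(m-q)/3})$.
\end{corollary}

\begin{proof}
For $\epsilon=1/20$ the fidelity in Theorem~\ref{thm:single} exceeds $0.09>2^{-4}$. With $k=\max\{1,\size(\rho)\}$, Fact~\ref{fact:fidelity} gives $m-3\log k-C\le q+5$, where $q=0$ in the undistillable case.
\end{proof}

Noisy EPR pairs can be distillable and still be poor seeds, because distillation uses communication. The next bound combines Lemma~\ref{lem:single} with a hypercontractive argument known from common randomness generation \cite{DY23}.

\begin{corollary}\label{cor:noisy}
Let $\lambda\in[0,1)$, and let $\rho$ be the tensor product of a classical correlation with copies of $\lambda\Phi_2+(1-\lambda)I/4$. If $\rho$ generates $Q_m$ within distance $1/20$, then $\size(\rho)=\Omega(2^{(1-\lambda)m/4})$.
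\end{corollary}

\begin{proof}
Let $k=\max\{1,\size(\rho)\}$. We may assume $d\ge C_3k^2$. Lemma~\ref{lem:single} gives $\tr(\omega M)\ge1/8$. Keeping the best bucket, local channels therefore turn $\rho$ into a state on $\mathbb C^D\otimes\mathbb C^D$ whose fidelity with $\Phi_D$ is at least $1/(8b)$. We fix a value of the classical part for which this remains true.

Apply $U\otimes\overline U$ with $U$ Haar random, and measure both sides in the computational basis. The outcomes agree with probability at least $1/(8b)$. For fixed $U$, let $\{A_i\}$ and $\{B_i\}$ be the induced POVMs on the noisy pairs, and let $p_i$ and $q_i$ be their marginal probabilities. The probability that both outcomes equal $i$ is the normalized trace of $T_{\sqrt\lambda}(A_i^T)\,T_{\sqrt\lambda}(B_i)$, where $T_{\sqrt\lambda}$ depolarizes every qubit with parameter $\sqrt\lambda$. In normalized Schatten norms, $\|T_{\sqrt\lambda}(A)\|_2\le\|A\|_{1+\lambda}$ for Hermitian $A$ \cite{MO10}. So this probability is at most
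\[
(p_iq_i)^{1/(1+\lambda)}\le\tfrac12\big(p_i^{1+\mu}+q_i^{1+\mu}\big),\qquad\mu=\frac{1-\lambda}{1+\lambda}.
\]
By Jensen's inequality and the second moment of a Haar random vector, $\E_U\sum_ip_i^{1+\mu}\le(\E_U\sum_ip_i^2)^\mu\le(2/D)^\mu$, and likewise for $q$. Hence $1/(8b)\le(2b/d)^\mu$, which gives $C_3k^2\ge b\ge d^{(1-\lambda)/2}/16$.
\end{proof}

If a moderate amount of classical communication is allowed, distillability is also sufficient. Call $R>0$ a \emph{sampling rate} of $\rho$ if $Q_m^{\otimes m}$ can be generated, with error tending to $0$ as $m\to\infty$, from $\lceil m^2/R\rceil$ copies of $\rho$ and polynomially many (in $m$) bits of two-way classical communication.

\begin{corollary}\label{cor:rate}
For every bipartite state $\rho$, the supremum of its sampling rates, taken as $0$ if there are none, equals its two-way distillable entanglement $E_D(\rho)$.
\end{corollary}

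\begin{proof}
Let $R$ be a sampling rate. We may let each party keep all its ancillas, so that, given the transcript, it has applied a single Kraus operator to its part of the copies. This does not increase local ranks. Hence, after $c$ bits of communication, the joint state including the transcript has $\bar S\le c+O(m^2)$. This state is obtained by LOCC, and it generates the target without further communication. Theorem~\ref{thm:main}, with $t=m$ and $\kappa$ polynomial in $m$, distills $(1-o(1))m^2$ EPR pairs from it with fidelity $1-o(1)$. Since $(m+1)^2/m^2\to1$, we get $E_D(\rho)\ge R$.

Conversely, let $0<R<E_D(\rho)$. Apply a good distillation protocol to a large but fixed number of copies, followed by the channel of Fact~\ref{fact:twirl}. An output with fidelity $1-\eta$ with $\Phi_{2^\ell}$ has coherent information at least $(1-2\eta)\ell-1$, and we can make this exceed $R$ per copy of $\rho$. The hashing protocol \cite{DW05} distills such states at any rate below the coherent information, with vanishing error and linear communication. The parties thus obtain $m^2$ EPR pairs and measure them.
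\end{proof}

\section{The limits of the necessary conditions}\label{sec:optimal}

Two limits are immediate. The seed $(1-\epsilon)\Phi_{2^{tm}}+\epsilon\ket{00}\bra{00}$ $\epsilon$-generates $Q_m^{\otimes t}$ and has $\F_\ell\le1-\epsilon+2^{-\ell}$ for integer $\ell\ge1$. So the fidelity in Theorem~\ref{thm:main} is optimal up to $\delta$. Also, the target is a classical seed for itself with $\kappa=2^m$, so the coefficient of $\log\kappa$ cannot be reduced below $1$. We now treat the remaining parameters.

\subsection{The number of pairs and the constant $1-2/\pi$}

Let $\ket{\psi_{m,g}}$ be the unit vector proportional to $\sum_{x,y}g(z(x,y))\ket x\ket y$. It generates $Q_{m,g}$ exactly.

\begin{proposition}\label{prop:rate}
The state $\psi_{m,g}$ has Schmidt rank at most $(d+1)^{\deg g}$ and entanglement entropy $(\gamma(g)+o(1))m$. Consequently, the factor $\gamma(g)$ in Theorem~\ref{thm:main} cannot be increased for any $g$.
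\end{proposition}

\begin{proof}
The functions $e_j=\binom dj^{-1/2}\sum_{|T|=j}\prod_{i\in T}x_iy_i$ are orthonormal under the uniform distribution, and
\[
ze_j=\sqrt{(j+1)(1-j/d)}\;e_{j+1}+\sqrt{j(1-(j-1)/d)}\;e_{j-1}.
\]
As $d\to\infty$ this becomes the recurrence of the orthonormal Hermite polynomials. So the amplitudes of $\psi_{m,g}$ are proportional to $\sum_{j\le\deg g}c_{j,d}e_j$, where $\sum_jc_{j,d}^2=1$ and $c_{j,d}$ tends to the $j$-th Hermite coefficient $c_j$ of $g$. The characters of $\{\pm1\}^d$ are orthonormal, so the squared Schmidt coefficients are $c_{j,d}^2/\binom dj$, with multiplicity $\binom dj$. This gives the rank bound and the entropy $(\sum_jjc_j^2+o(1))m$. Moreover $\sum_jjc_j^2=\E g'(G)^2=\gamma(g)$.

The seed $\psi_{m,g}^{\otimes t}$ satisfies the hypothesis of Theorem~\ref{thm:main} with $\epsilon=0$ and $\kappa=O(m)$. Let $H$ be the entropy of one copy. As $t\to\infty$, typicality shows that this seed approaches a state of Schmidt rank at most $2^{t(H+1)}$. By Fact~\ref{fact:fidelity}, $\F_{t(H+2)}$ tends to $0$.
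\end{proof}

\begin{proposition}\label{prop:pi}
For all $\epsilon,\delta>0$ and all large $m$, some pure seed $\psi$ of size $O_{\epsilon,\delta}(m)$ $\epsilon$-generates $Q_m$ and satisfies, for every integer $\ell\ge1$,
\[
\F_\ell(\psi)\le\Big(\sqrt{1-2/\pi+\delta}+2^{-\ell/2}\Big)^2 .
\]
\end{proposition}

\begin{proof}
Choose a normalized polynomial $g$ close to $|z|$ in the Gaussian $L^2$ norm, and take $\psi=\psi_{m,g}$, restricted to its local supports. For large $m$, this vector is close to $\sum_{x,y}\sqrt{Q_m(x,y)}\ket x\ket y$, so it $\epsilon$-generates $Q_m$. Its overlap with the uniform superposition, a product state, tends to $\E g(G)$, which is close to $\sqrt{2/\pi}$. Thus $\psi=\psi_0+\psi_1$, where $\psi_0$ is a product vector of norm at most one and $\|\psi_1\|^2\le1-2/\pi+\delta$. For an LOCC map $\Lambda$, let $E=\Lambda^\dagger(\Phi_{2^\ell})$, so that $0\le E\le I$. Fact~\ref{fact:fidelity} gives $\|E^{1/2}\psi_0\|\le2^{-\ell/2}$, and the triangle inequality completes the proof.
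\end{proof}

\subsection{One-way communication is not enough}

One might hope to extract the pairs by local operations alone, as in self-testing. For our targets this fails already for seeds that are larger than the honest one by a constant factor.

\begin{proposition}\label{prop:oneway}
For $1\le j<d$ there is a seed $\rho_j$ of size at most $(j+1)m$ that generates $Q_m$ within distance $\sqrt{2j/d}$ and has the following property. For all $t$ and $D$, local operations with one-way classical communication, in either direction, cannot turn $\rho_j^{\otimes t}$ into a state whose fidelity with $\Phi_D$ exceeds $1/(j+1)+1/D$.
\end{proposition}

\begin{proof}
Let $\rho_j$ be the marginal on $AB$ of the unit vector proportional to
\[
\sum_{|T|=|T'|=j}\ \sum_{i\notin T\cup T'}\ket{T\cup\{i\}}_A\ket{T'\cup\{i\}}_B\ket{T,T'}_R .
\]
Each party's support has dimension at most $\binom d{j+1}\le2^{(j+1)m}$. If both parties embed their systems in $d$ qubits and measure $X$ on all of them, the amplitude of $(x,y,T,T')$ is proportional to
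\[
\prod_{l\in T}x_l\prod_{l\in T'}y_l\sum_{i\notin T\cup T'}x_iy_i .
\]
Extending the sum to all $i$ gives a vector whose distribution of $(x,y)$ is $Q_m$. The terms indexed by $(T,T',i)$ are orthogonal and have equal norms, and a fraction $(1-j/d)^2$ of them satisfy $i\notin T\cup T'$. So the two unit vectors have overlap $1-j/d$, and the error is at most $\sqrt{2j/d}$.

Let $\ket{\chi_i}$ be the normalization of $\sum_{|T'|=j,\,i\notin T'}\ket{T'\cup\{i\}}\ket{T'}$. These vectors are orthonormal. The state proportional to
\[
\sum_{i_0,\dots,i_j\text{ distinct}}\ket{\{i_0,\dots,i_j\}}_A\ \ket{\chi_{i_0}}_{B_0R_0}\cdots\ket{\chi_{i_j}}_{B_jR_j}
\]
has marginal $\rho_j$ on every $AB_l$. Take $t$ copies of it, send Alice's message to all $j+1$ receivers, and let each of them apply Bob's operation. All receivers obtain the same fidelity with Alice. The corresponding projectors satisfy $\|\Phi_{AB_l}\Phi_{AB_{l'}}\|=1/D$ for $l\ne l'$, so their sum has norm at most $1+j/D$. The common fidelity is therefore at most $(1+j/D)/(j+1)$. The other direction follows because $\rho_j$ is symmetric under exchanging the parties.
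\end{proof}

\end{document}
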